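# A Level-Crossing Proof that Truncated Heavy-tailed SGD Eliminates Sharp Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with heavy-tailed noise moves between the local minima of a loss function in polynomial time. The main theorem of Wang, Oh and Rhee (2022) says that, once the steps are clipped, the fraction of time spent outside the widest attraction fields vanishes with the learning rate. Existing proofs pass through a sharp analysis of first exit times. We give a short direct proof. It uses one Taylor expansion and the fact that crossings of a level in the two directions cancel, and it yields a rate of convergence that is uniform in the starting point and the run length. We also show that a formula in the original definition of the transition graph must be corrected at finitely many clipping thresholds.

## 1 Introduction

Flat minima of a training loss tend to generalize better than sharp ones (Keskar et al., 2017), so it matters which minima SGD selects. Şimşekli et al. (2019) related this question to heavy-tailed gradient noise. Under such noise a trajectory leaves each well by one large jump, and every well keeps a positive share of the time (Imkeller & Pavlyukevich, 2008). Wang, Oh and Rhee (2022), cited below as WOR, discovered that gradient clipping changes this picture. A wide well now takes several jumps to leave, and their main result (WOR, Theorem 2) states that the narrower wells disappear from the trajectory.

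WOR first find the limit law of the exit time and exit location for each well. To do so they separate large noises from small ones, compare SGD with a perturbed gradient flow, and exclude a list of atypical escape attempts. Wang & Rhee (2025) obtain the elimination effect in $\mathbb R^d$ from a process-level limit theorem. That theorem rests on the uniform sample-path large deviations and asymptotic atoms of Wang & Rhee (2023), an approach extended to state-dependent noise in Wang & Rhee (2026).

We work directly with the expected time spent near each point. The iterates cross a level $y$ by drift, by a jump from the left, or by a jump from the right, and the net number of crossings is at most one. Where the drift points to the right, the first two kinds of crossing must therefore be paid for by the third. This gives two inequalities between occupation times. Applied repeatedly, starting from a widest well, they prove the theorem.

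Balancing drift against jumps at a level is a classical device for queues and storage processes (Harrison & Resnick, 1976; Brill & Posner, 1977; Borovkov & Last, 2008). Bounding long-run averages by applying the generator to test functions is also standard (Glynn & Zeevi, 2008). What we add is a way to run these arguments on orders of magnitude, so that the error from small noises is absorbed without any concentration inequality. Like the theorem of WOR, the argument is one-dimensional.

Section 2 states the results. Appendix A contains the whole proof of the main theorem. Appendices B and C are supplements on which that proof does not depend.

**Technical Contributions:** 1) We prove the main theorem of WOR without exit times, regeneration, ODE approximations or large deviations. The proof gives an explicit rate and covers shorter runs. 2) We show that the theorem can fail if an attraction field lying exactly at the limit of the jump range is counted as reachable. 3) For all but finitely many clipping thresholds, we recover the exit law and the Markov chain limit of WOR from the same estimates.

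## 2 Theoretical results

We use the setting of WOR. The case of a single minimum is trivial, so let $n_{\min}\ge2$.

**Assumption 1.** The function $f\in\mathcal C^2(\mathbb R)$ has exactly the critical points $m_1<s_1<m_2<\dots<s_{n_{\min}-1}<m_{n_{\min}}$, all in $(-L,L)$, with $f''(m_i)>0$ and $f''(s_i)<0$.

Put $s_0=-\infty$ and $s_{n_{\min}}=\infty$. The **attraction field** of $m_i$ is $\Omega_i=(s_{i-1},s_i)$. Note that $f'<0$ on $(s_{i-1},m_i)$ and $f'>0$ on $(m_i,s_i)$.

**Assumption 2.** The noises $Z_n$ are iid with mean zero. The tail $H(x)=\mathbb P(|Z_1|>x)$ is regularly varying with index $-\alpha$, where $\alpha>1$, and $\mathbb P(\pm Z_1>x)/H(x)\to p_\pm\in(0,1)$ as $x\to\infty$.

Let $\varphi_c$ be the projection onto $[-c,c]$. For a learning rate $\eta>0$ and a clipping threshold $b>0$, the iterates are

$$X^\eta_n=\varphi_L\Big(X^\eta_{n-1}+\varphi_b\big(\eta(Z_n-f'(X^\eta_{n-1}))\big)\Big).$$

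We write $\mathbb P_x$ for their law when $X_0^\eta=x$. The width of $\Omega_i$ is measured by

$$r_i=\min\{m_i-s_{i-1},\,s_i-m_i\},\qquad l_i^*=\lceil r_i/b\rceil .$$

**Assumption 3.** No $r_i/b$ is an integer.

Let $l^{\rm large}=\max_il_i^*$ and $M^{\rm large}=\{m_i:l_i^*=l^{\rm large}\}$. We call $\Omega_i$ *wide* if $m_i\in M^{\rm large}$, and *narrow* otherwise. The relevant scales are

$$\rho=H(1/\eta)/\eta=\eta^{\alpha-1+o(1)},\qquad \lambda_i=\eta\rho^{l_i^*},\qquad\lambda^{\rm large}=\eta\rho^{l^{\rm large}} .$$

### 2.1 Elimination of small attraction fields

For $j\ne i$, let $d_{i,j}$ be the distance from $m_i$ to $\Omega_j$. Let $l_{i,j}$ be the least number of jumps of length at most $b$ that lead from $m_i$ into $\Omega_j$.

**Definition 1 (Typical transition graph).** The directed graph $\mathcal G$ on the minima has an edge $m_i\to m_j$ iff $l_{i,j}=l_i^*$, that is, iff $d_{i,j}<l_i^*b$. It is *irreducible* if every vertex can be reached from every other.

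**Theorem 1 (the main theorem of WOR).** *Let Assumptions 1–3 hold and let $\mathcal G$ be irreducible. Fix $t>0$, $\beta>1+(\alpha-1)l^{\rm large}$ and $x\in[-L,L]$, and put $N=\lfloor t/\eta^\beta\rfloor$. Then, as $\eta\downarrow0$,*

$$\frac1N\int_0^N\mathbf 1\Big\{X^\eta_{\lfloor u\rfloor}\in\bigcup_{j:\,m_j\notin M^{\rm large}}\Omega_j\Big\}\,du\longrightarrow0\quad\text{in }\mathbb P_x\text{-probability}.\tag{1}$$

Irreducibility enters only through the following consequence (Lemma A.3).

**(S)** Each finite endpoint of each narrow field $\Omega_i$ is at distance less than $l_i^*b$ from $m_i$.

**Proposition 2.** *Under Assumptions 1–2 and (S), there are $C,\eta_0>0$ such that, for all $\eta<\eta_0$, $N\ge1$, $x\in[-L,L]$ and $i$,*

$$\frac1N\sum_{n=0}^{N-1}\mathbb P_x(X_n^\eta\in\Omega_i)\le C\Big(\rho^{\,l^{\rm large}-l_i^*}+\frac1{N\lambda_i}\Big).\tag{2}$$

Both results are proved in Appendix A. The bound shows that (1) already holds for $\beta>1+(\alpha-1)(l^{\rm large}-1)$.

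### 2.2 Ties in the transition graph

WOR describe $l_{i,j}$ in words as we do, but give the formula $\lceil d_{i,j}/b\rceil$ for it. Since $\Omega_j$ is open, the true count is $\lfloor d_{i,j}/b\rfloor+1$. The formula adds an edge exactly when there is a *tie*, $d_{i,j}=l_i^*b$. For given $f$, Assumption 3 leaves only finitely many $b$ with a tie, because a tie forces $0<d_{i,j}-r_i<b$ and $d_{i,j}/b\in\mathbb N$.

Definition 1 is the version that the proof in WOR requires. Their Appendix H uses positive transition rates along edges, and their Appendix G notes that a rate is positive exactly when $d_{i,j}<l_i^*b$. The distinction cannot be dropped.

**Proposition 3.** *If ties are counted as edges, there is an example that meets all hypotheses of Theorem 1 and in which the left side of (1) tends to $1$ in probability.*

The example is in Appendix B. Even with ties counted as edges, Lemma A.3 and Proposition 2 prove (1) unless some narrow $\Omega_i$ has an endpoint at distance exactly $l_i^*b$ from $m_i$.

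### 2.3 First exit times and the Markov chain limit

The other two one-dimensional theorems of WOR are not needed for Theorem 1, but the same estimates give them. For these two results only, we also assume that

$$|s_j-m_i|\ne b\quad\text{for all }i,j.\tag{3}$$

Let $\sigma_i=\min\{n:X_n^\eta\notin\Omega_i\}$, and start the iterates at $x\in\Omega_i\cap[-L,L]$.

**Theorem 4 (cf. WOR, Theorem 1).** *Under Assumptions 1–3 and (3), there are constants $q_i>0$ and $q_{i,j}\ge0$ such that $q_i\lambda_i\sigma_i\Rightarrow\mathrm{Exp}(1)$ and $\mathbb P_x(X^\eta_{\sigma_i}\in\Omega_j)\to q_{i,j}/q_i$ for $j\neq i$.*

**Theorem 5 (cf. WOR, Theorem 3).** *If in addition $\mathcal G$ is irreducible, then $(X^\eta_{\lfloor t/\lambda^{\rm large}\rfloor})_{t>0}$ converges in finite-dimensional distributions to a continuous-time Markov chain on $M^{\rm large}$. Its generator does not depend on $x$. Its initial law depends only on $i$, and is the point mass at $m_i$ if $\Omega_i$ is wide.*

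The proofs are in Appendix C.

## References

K. Borovkov and G. Last. On level crossings for a general class of piecewise-deterministic Markov processes. *Adv. Appl. Probab.* 40, 2008. arXiv:0705.1863.

P. H. Brill and M. J. M. Posner. Level crossings in point processes applied to queues: single-server case. *Oper. Res.* 25, 1977.

P. W. Glynn and A. Zeevi. Bounding stationary expectations of Markov processes. In *Markov Processes and Related Topics*, IMS, 2008.

J. M. Harrison and S. I. Resnick. The stationary distribution and first exit probabilities of a storage process with general release rule. *Math. Oper. Res.* 1, 1976.

P. Imkeller and I. Pavlyukevich. Metastable behaviour of small noise Lévy-driven diffusions. *ESAIM Probab. Stat.* 12, 2008.

N. S. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy and P. T. P. Tang. On large-batch training for deep learning: generalization gap and sharp minima. *ICLR*, 2017.

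C. Landim, D. Marcondes and I. Seo. A resolvent approach to metastability. arXiv:2102.00998, 2021.

S. I. Resnick. *Heavy-Tail Phenomena*. Springer, 2007.

U. Şimşekli, L. Sagun and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.

X. Wang, S. Oh and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022. arXiv:2102.04297.

X. Wang and C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. arXiv:2307.03479, 2023.

X. Wang and C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: characterization and control. arXiv:2510.20905, 2025.

X. Wang and C.-H. Rhee. First-exit time analysis for truncated heavy-tailed dynamical systems. arXiv:2602.07968, 2026.

## A Proof of Theorem 1

We drop the superscript $\eta$. For $x\in[-L,L]$, set

$$\mathcal L\psi(x)=\eta^{-1}\big(\mathbb E_x\psi(X_1)-\psi(x)\big).$$

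Consider a family of measures $\mu$ on $[-L,L]$, indexed by $\eta$ and possibly by other parameters. All $O(\cdot)$ bounds refer to $\eta\downarrow0$ and are uniform in the other parameters. Call the family *balanced* if, for some constant $K$,

$$\mu(\mathbb R)=O(\rho^{-K})\qquad\text{and}\qquad\Big|\int\mathcal L\psi\,d\mu\Big|\le K\quad\text{for all Borel }\psi:\mathbb R\to[0,1].$$

For a balanced family and real $k\ge0$, define

$$U_k=\{y\in\mathbb R:\ \text{some fixed neighborhood of }y\text{ has mass }O(\rho^{-k})\}.$$

These sets are open, increase with $k$, and contain every point outside $[-L,L]$. Also $U_K=\mathbb R$. By compactness, every closed subset of $U_k$ has mass $O(\rho^{-k})$.

The first lemma is the crossing balance at one level, and the second iterates it. The third is elementary geometry. All three are proved in Section A.1.

**Lemma A.1.** *Let $k\ge0$, $y<L$ and $[y,y+b]\subset U_{k+1}$.*

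*(i) If $f'(y)<0$, then $y\in U_k$.*

*(ii) If $y\in U_k$, then $(y-b,y)\subset U_{k+1}$.*

**Lemma A.2.** *Let $k\ge0$.*

*(i) If $[m_i,m_i+b]\subset U_k$, then $(s_{i-1},\,m_i-(j-1)b)\subset U_{k-j}$ for all integers $0\le j\le k$.*

*(ii) If $y<L$, $y\in U_k$ and $[y,y+b]\subset U_{k+1}$, then $(y-jb,\,y+b]\subset U_{k+j}$ for all integers $j\ge1$.*

**Lemma A.3.** *If $\mathcal G$ is irreducible, each finite endpoint of each $\Omega_i$ is at distance less than $l_i^*b$ from $m_i$. If ties are counted as edges, the same holds with "at most" in place of "less than".*

The reflection $x\mapsto-x$ preserves all our assumptions, so each statement has a mirror image.

*Proof of Proposition 2.* Take

$$\mu=\frac{\eta}{1+N\lambda^{\rm large}}\sum_{n=0}^{N-1}\mathbb P_x(X_n\in\cdot\,),$$

with $N$ and $x$ as the other parameters. The total mass is at most $\rho^{-l^{\rm large}}$. The sum defining $\int\mathcal L\psi\,d\mu$ telescopes to $(\mathbb E_x\psi(X_N)-\psi(x))/(1+N\lambda^{\rm large})$. Hence the family is balanced and $U_{l^{\rm large}}=\mathbb R$.

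Inequality (2) says that $\mu(\Omega_i)=O(\rho^{-l_i^*})$, so it suffices to show $\overline{\Omega}_i\subset U_{l_i^*}$. Fix a wide field $\Omega_{i_0}$. By reflection we need only treat $i\le i_0$. We use downward induction on $i$, with the hypothesis

$$[m_i,\,s_i+b)\subset U_{l_i^*}.\tag{A.1}$$

This is automatic when $\Omega_i$ is wide, and in particular for $i=i_0$.

Assume (A.1) for $i$, and apply Lemma A.2(i) with $k=l_i^*$. The case $j=0$ extends (A.1) to $(s_{i-1},s_i+b)\subset U_{l_i^*}$. If $i=1$, we are done.

If $i>1$, then $s_{i-1}<m_i-(l_i^*-1)b$ by the definition of $l_i^*$. For $y$ strictly between these two points, the cases $j=l_i^*$ and $j=l_i^*-1$ give $y\in U_0$ and $[y,y+b]\subset U_1$. Apply Lemma A.2(ii) and let $y\downarrow s_{i-1}$ to get

$$(s_{i-1}-jb,\ s_{i-1}+b]\subset U_j\qquad\text{for all }j\ge1.$$

Taking $j=1$ gives $s_{i-1}\in U_1$, which completes the inclusion $\overline\Omega_i\subset U_{l_i^*}$. If $\Omega_{i-1}$ is narrow, taking $j=l_{i-1}^*$ and using (S) gives (A.1) for $i-1$. If it is wide, (A.1) for $i-1$ is automatic. ∎

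*Proof of Theorem 1.* Lemma A.3 gives (S). For a narrow field $\Omega_i$ we have $\rho^{l^{\rm large}-l_i^*}\to0$ and $N\lambda_i=\eta^{1+(\alpha-1)l_i^*-\beta+o(1)}\to\infty$. By (2), the left side of (1) has expectation tending to zero. Markov's inequality finishes the proof. ∎

### A.1 Proofs of Lemmas A.1–A.3

We use two standard properties of regular variation (Resnick, 2007, Chapter 2). As $x\to\infty$, we have $H(x)=x^{-\alpha+o(1)}$, and $H(dx)/H(x)\to d^{-\alpha}$ locally uniformly in $d>0$.

Let $u_x=\eta(Z_1-f'(x))$ be the unclipped increment at $x$. Since $f'$ is bounded on $[-L,L]$,

$$\mathbb P(\pm u_x>d)\sim p_\pm d^{-\alpha}\,\eta\rho,\tag{A.2}$$

uniformly in $x\in[-L,L]$ and locally uniformly in $d>0$.

Fix $p\in(1,\min\{\alpha,2\})$ and put $\kappa=(p-1)/\alpha$. Then $\mathbb E|u_x|^p=O(\eta^p)=O(\eta\rho^\kappa)$. For $\psi\in\mathcal C^2(\mathbb R)$ and $x\in[-L,L]$, treating $|u|\le b$ and $|u|>b$ separately gives

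$$|\psi(x+\varphi_b(u))-\psi(x)-\psi'(x)u|\le C_\psi\min\{u^2,|u|\}\le C_\psi|u|^p.$$

Since $\mathbb EZ_1=0$, it follows that, uniformly in $x\in[-L,L]$,

$$\mathbb E\psi(x+\varphi_b(u_x))=\psi(x)-\eta f'(x)\psi'(x)+O(\eta\rho^\kappa).\tag{A.3}$$

A *step on $[v,w]$* is a smooth nondecreasing function equal to $0$ on $(-\infty,v]$ and to $1$ on $[w,\infty)$.

*Proof of Lemma A.1.* Let $0<\epsilon<\min\{b/2,L-y\}$, and let $\psi$ be a step on $[y-\epsilon,y+\epsilon]$ with $\psi'(y)>0$. Put

$$A=[y-b+\epsilon,\,y-\epsilon],\qquad B=[y-\epsilon,\,y+2\epsilon],\qquad R=[y,\,y+b+\epsilon].$$

Because $\psi$ is nondecreasing and $\psi(L)=1$, we have $\psi\circ\varphi_L\ge\psi$. So the projection can be ignored in a lower bound for $\mathcal L\psi(x)$. There are three cases, with constants $c,C>0$ that may depend on $\epsilon$ and $\psi$.

- If $x\le y-\epsilon$, then $\psi(x)=\psi'(x)=0$. When $x\in A$ and $u_x>b$, the value of $\psi$ rises to $1$. By (A.2), $\mathcal L\psi(x)\ge c\rho\mathbf 1_A(x)$.
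- If $y-\epsilon<x\le y+2\epsilon$, then $\mathcal L\psi(x)\ge-f'(x)\psi'(x)-C\rho^\kappa$ by (A.3).
- If $x>y+2\epsilon$, then $\psi(x)=1$ and $\psi'(x)=0$. The value of $\psi$ can drop only if $u_x<-\epsilon$ and, because of clipping, $x\in R$. By (A.2), $\mathcal L\psi(x)\ge-C\rho\mathbf 1_R(x)$.

Integrating against $\mu$ gives the crossing balance

$$\int(-f')\psi'\,d\mu+c\rho\,\mu(A)\ \le\ K+C\rho^\kappa\mu(B)+C\rho\,\mu(R).\tag{A.4}$$

Suppose that $y\in U_a$. For all small $\epsilon$ we have $B\subset U_a$ and $R\subset U_{k+1}$, so the right side of (A.4) is $O(\rho^{\kappa-a}+\rho^{-k})$.

(i) For small $\epsilon$, the function $-f'\psi'$ is nonnegative everywhere and bounded away from zero near $y$. Hence $y\in U_a$ implies $y\in U_{\max\{a-\kappa,\,k\}}$. Start from $a=k+1$ and repeat this $\lceil1/\kappa\rceil$ times.

(ii) Take $a=k$. The integral in (A.4) is $O(\mu(B))=O(\rho^{-k})$, so $\mu(A)=O(\rho^{-k-1})$. Every point of $(y-b,y)$ is interior to $A$ once $\epsilon$ is small. ∎

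*Proof of Lemma A.2.* (i) Write $I_j=(s_{i-1},m_i-(j-1)b)$. If $j\ge1$ and $y\in I_j$, then $y<L$, $f'(y)<0$ and $[y,y+b]\subset I_{j-1}$. So Lemma A.1(i) gives, for $a\ge0$,

$$I_{j-1}\subset U_{a+1}\ \Longrightarrow\ I_j\subset U_a.\tag{A.5}$$

Since $I_0\subset I_1\cup[m_i,m_i+b]$, the inclusion $I_0\subset U_{a+1}$ implies $I_0\subset U_a$ whenever $a\ge k$. Descending from $a=k+\lceil K\rceil$ gives $I_0\subset U_k$. Now apply (A.5) for $j=1,2,\dots,\lfloor k\rfloor$.

(ii) The case $j=1$ is Lemma A.1(ii). To pass from $j$ to $j+1$, apply Lemma A.1(ii), with $k+j$ in place of $k$, at every point of $(y-jb,y]$. ∎

*Proof of Lemma A.3.* Let $i<n_{\min}$. By irreducibility there is an edge $m_j\to m_{j'}$ with $j\le i<j'$. Then $s_i-m_j\le d_{j,j'}<l_j^*b$. If $j=i$, this is the claim for the right endpoint. If $j<i$, then $m_i>s_j>m_j+(l_j^*-1)b$, and so $s_i-m_i<b\le l_i^*b$. Left endpoints follow by reflection. When ties are edges, use $d_{j,j'}\le l_j^*b$ instead. ∎

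This completes the proof of Theorem 1.

## B Proof of Proposition 3

Let $b=1$, and let $Z_1$ be symmetric with $H(x)=(1+x)^{-3/2}$, so that $\rho\sim\eta^{1/2}$. Take ten minima with

$$s_1-m_1=\tfrac52,\qquad m_i-s_{i-1}=2,\quad s_i-m_i=\tfrac32\quad(2\le i\le9),\qquad m_{10}-s_9=\tfrac32.$$

Set $f'(x)=\prod_{i=1}^{10}(x-m_i)\prod_{i=1}^9(x-s_i)$ and take $L$ large. Assumptions 1–3 hold, with $l_1^*=3$ and $l_i^*=2$ for $i\ge2$. When ties are edges, neighboring minima are joined in both directions, so the graph is irreducible.

Take $t=1$, $\beta=3>5/2$ and any starting point. The family $\mu=\eta\sum_{n<N}\mathbb P_x(X_n\in\cdot\,)$ is balanced, with total mass asymptotic to $\rho^{-4}$. The next lemma says that crossing a tie costs an extra factor $\rho^{1/7}$.

**Lemma B.1.** *Let $2\le i\le9$, $k\ge3$ and $[m_i,m_i+1]\subset U_k$. Then $[s_{i-1},s_{i-1}+\frac32]\subset U_{k-1}$ and $(s_{i-1}-1,s_{i-1})\subset U_{k-8/7}$.*

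*Proof of Proposition 3.* Under the hypothesis of Lemma B.1, Lemma A.2(ii) applies at $y=s_{i-1}-\frac34$ and gives

$$(s_{i-1}-\tfrac34-j,\ s_{i-1}+\tfrac14]\subset U_{k-8/7+j}\qquad(j\ge1).$$

For $i\ge3$, the case $j=1$ yields $[m_{i-1},m_{i-1}+1]\subset U_{k-1/7}$. Starting from $(i,k)=(9,4)$, we reach $(i,k)=(2,3)$ in seven steps. The case $j=2$ then gives $[m_1,s_1]\subset U_{4-1/7}$, and Lemma A.2(i) extends this to $\overline\Omega_1$.

So the expected fraction of time in $\Omega_1$, the only wide field, is $O(\rho^{1/7})$. Since $Z_1$ has a density, for $n\ge1$ the probability that $X_n$ equals some $s_j$ is at most $\sup_x\mathbb P(|u_x|\ge1)\to0$. The fraction of time in the narrow fields therefore tends to $1$. ∎

*Proof of Lemma B.1.* Measure positions from $s_{i-1}$, so that $m_i=2$. Write $\lesssim$ for inequality up to a constant. Lemma A.2(i) gives $(0,3)\subset U_k$, $(0,2)\subset U_{k-1}$ and $(0,1)\subset U_{k-2}$. Lemma A.1(ii) at $y=\frac12$ adds $0\in U_{k-1}$. This proves the first claim. It also shows that $\nu=\rho^k\mu$ satisfies

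$$\nu[0,3]\lesssim1,\qquad\nu[0,\tfrac32]\lesssim\rho.$$

Put $\delta=\rho^{1/7}$, and let $0\le v<w\le2$ with $w-v\ge\delta$. Mollify the uniform density on $[v+\delta/3,w-\delta/3]$ at scale $\delta/3$. The resulting distribution function $\psi$ is a step on $[v,w]$, with $|\psi'|+|\psi''|\lesssim\delta^{-2}$ and with $\psi'\ge1/(w-v)$ on $[v+\delta,w-\delta]$.

For the present noise, $\mathbb E\min\{u_x^2,|u_x|\}\lesssim\eta^{3/2}$, so the error in (A.3) is $O(\eta\rho\delta^{-2})$. Repeat the derivation of (A.4) with the three cases $x\le v$, $v<x\le w+\frac14$ and $x>w+\frac14$. This gives

$$\int(-f')\psi'\,d\nu+\rho\,\nu[w-1,v]\ \lesssim\ \rho^3+\rho\delta^{-2}\,\nu[v,w+\tfrac14]+\rho\,\nu[v,w+1],$$

where $[w-1,v]$ may be empty. On $[0,2]$ we have $-f'(x)\gtrsim\min\{x,2-x\}$. We apply the inequality four times, and each row below may use the earlier ones.

| $[v,w]$ | Left side $\gtrsim$ | Right side $\lesssim$ | Conclusion |
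|---|---|---|---|
| $[0,2]$ | $\delta\,\nu[\delta,2-\delta]$ | $\rho\delta^{-2}$ | $\nu[\delta,2-\delta]\lesssim\rho\delta^{-3}$ |
| $[0,1-\delta]$ | $\delta\,\nu[\delta,1-2\delta]$ | $\rho^2\delta^{-3}$ | $\nu[\delta,1-2\delta]\lesssim\rho^2\delta^{-4}$ |
| $[1-3\delta,1+3\delta]$ | $\delta^{-1}\nu[1-2\delta,1+2\delta]$ | $\rho$ | $\nu[1-2\delta,1+2\delta]\lesssim\rho\delta$ |
| $[\delta,2\delta]$ | $\rho\,\nu[2\delta-1,\delta]$ | $\rho^3\delta^{-6}+\rho^2\delta$ | $\nu[2\delta-1,\delta]\lesssim\rho^{8/7}$ |

The last row gives the second claim. ∎

## C Proofs for Section 2.3

We now apply the crossing balance to a discounted occupation measure and keep track of constants. Resolvents are a familiar tool in metastability; see Landim et al. (2021).

Fix $i$, and write $m=m_i$, $k=l_i^*$ and $\lambda=\lambda_i$. Let $T(d)=p_+d^{-\alpha}\mathbf 1\{0<d<b\}$. If $i<n_{\min}$, define $F_j$ on $(m+(j-1)b,\infty)$, for $1\le j\le k$, by

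$$F_1(y)=T(y-m),\qquad F_{j+1}(y)=\int_{m+(j-1)b}^{m+jb}T(y-z)\,\frac{F_j(z)}{f'(z)}\,dz.$$

The integrals are finite because $m+(k-1)b<s_i$ and the integrand vanishes for $z\le y-b$. By induction, $F_j$ is positive and strictly decreasing to the left of $m+jb$, and zero from there on. All the $F_j$ are continuous, except for $F_1$ at $m+b$.

Put $F=F_k$. If $i>1$, define $F$ on $(-\infty,m-(k-1)b)$ by the reflected construction. Set $F(\pm\infty)=0$ and

$$q_i=F(s_{i-1})+F(s_i),\qquad q_{i,j}=|F(s_{j-1})-F(s_j)|\quad(j\ne i).$$

Then $q_{i,j}>0$ exactly for the edges of $\mathcal G$, and $q_i>0$ by Assumption 3. By (3), $F$ is continuous at every $s_j$.

Let $D=(d_-,d_+)$ be obtained by moving each finite endpoint of $\Omega_i$ slightly inward, keeping $|d_\pm-m|>(k-1)b$ and $|d_\pm-m|\ne b$. Let $\tau$ be the exit time from $D$, and let $q_D=F(d_-)+F(d_+)$.

**Lemma C.1.** *Start the iterates at $x_\eta\in[-L,L]$, where $x_\eta\to x\in D$.*

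*(i) For $\theta>0$ and $y\in[d_+,L)$ with $y\ne m+b$,*

$$\mathbb E[e^{-\theta\lambda\tau};X_\tau\ge y]\to F(y)/(\theta+q_D).$$

*The mirror statement holds on the left.*

*(ii) For $\epsilon>0$, we have $\sup_{n\ge\epsilon/\lambda}\mathbb P(|X_n-m|>\epsilon,\ n<\tau)\to0$.*

*Proof of Theorem 4.* By (i) and the continuity theorem for Laplace transforms, $(\lambda\tau,X_\tau)$ converges in law to an independent pair. The first component is exponential with rate $q_D$, and the second has tails $F/q_D$ in $(-L,L)\setminus D$.

We have $\tau=\sigma_i$ unless $X_\tau\in\Omega_i$. The probability of this exception tends to $1-q_i/q_D$, which vanishes as $D\uparrow\Omega_i$. Hence the joint convergence and statement (ii) remain true with $\sigma_i,\Omega_i,q_i$ in place of $\tau,D,q_D$, whenever $x_\eta\to x\in\Omega_i$. The limiting exit point has no atom at any $s_j$ and lies in $\Omega_j$ with probability $q_{i,j}/q_i$. ∎

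*Proof of Theorem 5.* We use the extended continuous mapping theorem in the following form. Suppose that $\xi^\eta\Rightarrow\xi$ with $\xi\in E$ almost surely, and that uniformly bounded measurable functions satisfy $h_\eta(x_\eta)\to h(x)$ whenever $x_\eta\to x\in E$. Then $\mathbb Eh_\eta(\xi^\eta)\to\mathbb Eh(\xi)$.

Let $J_0=i,J_1,\dots$ be the labels of the successive fields visited, let $\xi_r$ be the entrance points, and let $S_r$ be the sojourn lengths. The preceding proof allows moving starting points, and its limiting exit laws avoid the $s_j$. So the strong Markov property and induction show that any finite initial segment of $(\xi_r,J_r,\lambda_{J_r}S_r)_{r\ge0}$ is defined with probability tending to one and converges in law. In the limit, $(J_r)$ is an irreducible Markov chain with transition probabilities $q_{j,j'}/q_j$. Given this chain, the rescaled sojourns are independent exponentials with rates $q_{J_r}$.

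On the time scale $1/\lambda^{\rm large}$, the sojourns in narrow fields shrink to zero. Deleting them from the limit leaves a continuous-time Markov chain $Y$ on $M^{\rm large}$, started at the first wide field that $(J_r)$ visits. Each fixed $t>0$ lies almost surely in the interior of one of the remaining sojourns. Hence the labels of the fields occupied at finitely many given times converge jointly to those of $Y$.

Finally, apply (ii), with the exit time from the field in place of $\tau$, from each entrance point of a wide field. It shows that, at each of the given times, the distance from the iterate to the minimum of its field tends to zero in probability. ∎

### C.1 Proof of Lemma C.1

(i) Put

$$\mu=\eta\sum_{n\ge0}e^{-\theta\lambda(n+1)}\,\mathbb P(X_n\in\cdot\,,\ n<\tau),\qquad\gamma=\frac{e^{\theta\lambda}-1}{\eta}\sim\theta\rho^k.$$

For bounded $\psi$, telescoping gives

$$\mathbb E[e^{-\theta\lambda\tau}\psi(X_\tau)]-\psi(x_\eta)=\int\mathcal L\psi\,d\mu-\gamma\int\psi\,d\mu.\tag{C.1}$$

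Taking $\psi=1$ gives $\gamma\mu(\mathbb R)=1-\mathbb Ee^{-\theta\lambda\tau}$. So the family is balanced and $U_k=\mathbb R$. Since $\mu$ is carried by $\overline D\subset\Omega_i$, Lemma A.2(i) and its mirror image give

$$\{y:|y-m|>(j-1)b\}\subset U_{k-j}\qquad(1\le j\le k).\tag{C.2}$$

Pass to a subsequence along which $\rho^k\mu(\mathbb R)\to a$. By (C.2), $\rho^k\mu$ converges weakly to a mass $a$ at $m$.

Assume $i<n_{\min}$, since otherwise there is no exit on the right. We claim that, for $1\le j\le k$ and every step $\psi$ on an interval $[v,w]\subset(m+(j-1)b,L)$,

$$\rho^{k-j}\int(\mathcal L\psi+f'\psi')\,d\mu\longrightarrow a\int F_j(y)\psi'(y)\,dy.\tag{C.3}$$

Here $\psi\circ\varphi_L=\psi$. Fix $v'$ with $m+(j-1)b<v'<\min\{v,s_i\}$. By (A.3) and (C.2), the region $z>v'$ contributes $O(\rho^\kappa)$ to the left side. For $z\le v'$ we have $\psi(z)=\psi'(z)=0$, and (A.2) gives, uniformly in $z$,

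$$\mathcal L\psi(z)=\frac1\eta\int\psi'(y)\,\mathbb P(\varphi_b(u_z)>y-z)\,dy=\rho\,(g(z)+o(1)),$$

where $g(z)=\int\psi'(y)T(y-z)\,dy$. The function $g$ is continuous on $(-\infty,v']$, and both $g$ and $\mathcal L\psi$ vanish for $z\le v-b$. For $j=1$, the left side of (C.3) therefore tends to $ag(m)$, as claimed.

For $j\ge2$, use (C.3) for $j-1$. Its term containing $\mathcal L$ tends to zero, because the family is balanced and $j-1<k$. Every smooth, compactly supported probability density is the derivative of a step. It follows that

$$\rho^{k-j+1}\mu(dz)\to a\,\frac{F_{j-1}(z)}{f'(z)}\,dz\quad\text{vaguely on }(m+(j-2)b,\,s_i).$$

This interval contains $[v-b,v']$, and the limit has no atoms. So the left side of (C.3) tends to $a\int_{[v-b,v']}gF_{j-1}/f'\,dz$. By Fubini's theorem this equals $a\int F_j\psi'\,dy$, which proves (C.3).

Now take $j=k$ and $v>x$. Then $\psi(x_\eta)=0$ for small $\eta$, and $\gamma\int\psi\,d\mu\to0$ by (C.2). Thus (C.1) becomes

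$$\mathbb E[e^{-\theta\lambda\tau}\psi(X_\tau)]=a\int F\psi'\,dy-\int f'\psi'\,d\mu+o(1).$$

The last integral is nonnegative, and it vanishes if $v\ge d_+$. Bound $\mathbf 1_{[y,\infty)}$ above by a step on $[y-\epsilon,y]$ and below by a step on $[y,y+\epsilon]$. Letting $\epsilon\downarrow0$ gives $\mathbb E[e^{-\theta\lambda\tau};X_\tau\ge y]\to aF(y)$.

Adding the case $y=d_+$ to its mirror image gives $\mathbb Ee^{-\theta\lambda\tau}\to aq_D$. The identity for $\psi=1$ now reads $\theta a=1-aq_D$. So $a=1/(\theta+q_D)$ for every subsequential limit, which proves (i).

(ii) Let $V(z)=(z-m)^2$. Then $V\circ\varphi_L\le V$, and Assumption 1 gives $f'V'\ge cV$ on $\overline D\cap[-L,L]$ for some $c>0$. On this set, (A.3) yields

$$\mathbb E_zV(X_1)\le(1-c\eta)V(z)+C\eta\rho^\kappa.$$

Iterating gives $\mathbb E[V(X_n);n<\tau]\le4L^2e^{-c\eta n}+C\rho^\kappa/c$. Since $\eta/\lambda\to\infty$, Markov's inequality proves (ii). ∎
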